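# HORIZON- AND MESH-INDEPENDENCE OF A SEMISMOOTH NEWTON METHOD FOR PARABOLIC CONTROL PROBLEMS WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The undamped semismooth Newton method is studied for optimal control of the heat equation under the constraints $a\le y+cu\le b$. Its local convergence radius and rate are shown to be independent of the mesh and of the time horizon, under a stability condition, which holds for every $c>0$, and a uniform strict complementarity condition. For constant coefficients and smooth data, the latter is derived from an explicit nondegeneracy condition on the data alone. If this condition is of power type, the method has a superlinear order, uniform in mesh and horizon, down to the level of the discretization error. An example shows that ordinary strict complementarity does not imply horizon-independence.

**Mathematics Subject Classification.** 49K20, 49M15, 65K05.

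**Keywords and phrases.** Bilateral control-state constraints, heat equation, long time horizon, mesh independence, semismooth Newton method, strict complementarity.

## 1. Introduction

This paper is concerned with the numerical solution of tracking-type control problems for the heat equation

$$y_t-\alpha\Delta y=f+u\ \text{ in }Q=(0,T)\times\Omega,\qquad y=0\ \text{ on }\Sigma=(0,T)\times\partial\Omega,\qquad y(0)=y_\circ, \tag{1.1}$$

in which the state $y$ and the control $u$ are subject to

$$a\le y+cu\le b\quad\text{a.e. in }Q. \tag{1.2}$$

Hintermüller, Kopacka and Volkwein [9], Theorem 4.5, proved that the semismooth Newton, or primal-dual active set, method [7] is mesh-independent for this problem. Suppose that the solution is strictly complementary. Then for each $\theta\in(0,1)$ there are $\delta^*,h^*>0$ such that the continuous iteration, and the discrete iterations with mesh size $h\le h^*$, contract with factor $\theta$ on balls of radius $\delta^*$.

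This result has three limitations. (i) The numbers $\delta^*$ and $h^*$ depend on $T$, and $\delta^*$ can be exponentially small in $T$; see Section 6.2. (ii) Strict complementarity is a hypothesis on the unknown solution. (iii) The mesh-independent rate is only linear.

The first two points also apply to the related literature. Mesh-independence of semismooth Newton methods goes back to [6], and elliptic problems with mixed constraints are treated in [5,8]. Ulbrich [15], Chapter 6, obtains a mesh-independent superlinear order by assuming a growth condition on the measure of the almost degenerate set; see also [10]. These results concern a fixed domain and assume strict complementarity. The globalized method of [16] converges superlinearly without such a growth condition, but this is a statement about a fixed problem. Problems for which mesh-independence fails are analysed in [14]. For problems without inequality constraints, horizon-uniform sensitivity estimates are given in [3,4,13], and the scalability of a time-parallel solver is studied in [12]. We do not know of a horizon-uniform result for the active set method.

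Our first result, Theorem 5.2, makes $\delta^*$ and the required discretization accuracy independent of $T$. The initial error has to be small only on each time interval of unit length, so its $L^2(Q)$-norm may grow like $\sqrt T$. We assume that strict complementarity holds uniformly over these intervals. We also need a stability condition. It is automatic for $c>0$ and for bounded $T$. For a negative constant $c$, where the active constraint can make the dynamics unstable, it suffices that the inactive set has a fixed positive measure in every time interval of a fixed length.

Our second result, Theorem 4.1, removes the complementarity hypothesis when $c$ and the distributed tracking weight are constant and the distributed data are of class $C^5$. We compute two functions $g[a]$ and $g[b]$ from the data by differentiation. The almost degenerate set of the solution is then bounded in measure in terms of the sets on which $g[a]$ or $g[b]$ is small. If the latter sets obey a power law, a growth condition of the type assumed in [15] follows, and the errors $e^k$ of the discrete iteration satisfy

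$$\|e^{k+1}\|\le C\,(\|e^k\|+\eta)^{\beta}\,\|e^k\| \tag{1.3}$$

near the solution (Theorem 5.4). Here $\eta$ measures the discretization error. The constants $C$ and $\beta>0$ and the convergence radius depend neither on the mesh nor on $T$, and they are uniform for $y_\circ$ in bounded subsets of $L^2(\Omega)$. For $c>0$, all hypotheses behind (1.3) concern the data only.

The convergence results are local, and our $\beta$ is explicit but very small. We use the implicit Euler finite element equations of [9], with piecewise constant instead of piecewise linear interpolation in time. Convexity of $\Omega$, the coupling $h_t\sim h^2$ and the eigenvalue conditions (2.9) and (3.4) of [9] are not needed.

Section 2 introduces the problem and its optimality system. In Section 3 we state the algorithm and bound the inverse Newton map uniformly in $T$. Section 4 treats strict complementarity. The convergence theorems are proved in Section 5, and Section 6 contains examples. An interpolation inequality is proved in Appendix A.

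## 2. The optimal control problem

In this section we fix the setting and write the optimality conditions as a nonsmooth equation for the control and the multiplier.

### 2.1. The constrained optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected Lipschitz domain, and let $\alpha,\kappa>0$. We assume $T\ge1$, which can be achieved by rescaling time. We write $L=-\alpha\Delta$, and $\mu_1>0$ is the first Dirichlet eigenvalue of $L$. The problem is

$$\min\ J(y,u)=\frac12\int_Q\alpha_Q|y-z_Q|^2+\frac12\int_\Omega\alpha_\Omega|y(T)-z_\Omega|^2+\frac\kappa2\int_Q|u-u_d|^2\quad\text{s.t. (1.1), (1.2)}, \tag{P}$$

where $\alpha_Q,\alpha_\Omega\ge0$ and $a<b$.

Fix $q\in(2,2+4/d)$ and define $r$ by $1/r=1/2-1/q$. For $d\le3$ one may take $q=3$ and $r=6$. Set $Q_n=Q\cap((n,n+1)\times\Omega)$ for integers $0\le n<T$. The uniformly local norms are

$$\|\varphi\|_{s,\rm ul}=\max_n\|\varphi\|_{L^s(Q_n)},\qquad \|\varphi\|_{\rm ul}=\|\varphi\|_{2,\rm ul}.$$

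The norm and inner product of $L^2(Q)$ are denoted by $\|\cdot\|$ and $(\cdot,\cdot)$. A statement involving $\|\cdot\|_*$ holds both for $\|\cdot\|$ and for $\|\cdot\|_{\rm ul}$. Throughout, $M\ge1$ is a number such that

$$\begin{gathered}\|a\|_{q,\rm ul},\ \|b\|_{q,\rm ul},\ \|u_d\|_{q,\rm ul},\ \|f\|_{\rm ul},\ \|z_Q\|_{\rm ul},\ \|y_\circ\|_{L^2(\Omega)},\ \|z_\Omega\|_{L^2(\Omega)}\le M,\\ \alpha_Q,\ \alpha_\Omega,\ |c|,\ |c|^{-1}\le M\quad\text{a.e.}\end{gathered} \tag{2.1}$$

*All constants $C,C_0,C_1,\dots$ depend only on $\Omega,\alpha,\kappa,q$ and $M$.* In particular, they are independent of $T$ and of the mesh.

With $v=y+cu$ the state equation reads $y_t+Ly+c^{-1}y=f+c^{-1}v$. This equation is uniquely solvable for each $v$, so $u\mapsto v$ is an affine homeomorphism of $L^2(Q)$. Hence (P) is a strongly convex problem in $v$ with box constraints. It has a unique solution $u^*$ and a unique multiplier $\lambda^*\in L^2(Q)$. As in [9], Theorem 2.1, they are characterized by (1.1) and

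$$-p_t+Lp=-\lambda-\alpha_Q(y-z_Q),\qquad p|_\Sigma=0,\qquad p(T)=-\alpha_\Omega(y(T)-z_\Omega), \tag{2.2}$$

$$\kappa(u-u_d)-p+c\lambda=0, \tag{2.3}$$

$$y+cu=P(w),\qquad w:=y+c(u_d+p/\kappa). \tag{2.4}$$

Here $P$ is the pointwise projection onto $[a,b]$. We call $w$ the switching function. Equation (2.3) is equivalent to $\lambda=\kappa c^{-2}(w-v)$.

### 2.2. The reduced optimality system

Let $E(t,s)=e^{-(t-s)L}$ for $t>s$, and $E(t,s)=0$ otherwise. For any $x=(u,\lambda)\in L^2(Q)^2$, the solutions of (1.1) and (2.2) are

$$\begin{aligned}y(t)&=E(t,0)y_\circ+\int_0^TE(t,s)(f+u)(s)\,ds,\\ p(t)&=-E(T,t)\alpha_\Omega(y(T)-z_\Omega)-\int_0^TE(s,t)\big(\lambda+\alpha_Q(y-z_Q)\big)(s)\,ds.\end{aligned} \tag{2.5}$$

We write $(y,p)=\xi(x)=\xi(0)+\mathcal Kx$. The linear operator $\mathcal K$ is compact on $L^2(Q)^2$ by Aubin's lemma. Conditions (2.3) and (2.4) become

$$F(x):=x-N(\xi(x))=0,\qquad N(y,p):=\Big(\frac{P(w)-y}{c},\ \frac{\kappa}{c^2}\big(w-P(w)\big)\Big). \tag{2.6}$$

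The solution is $x^*=(u^*,\lambda^*)$. We denote the associated functions by $\xi^*=(y^*,p^*)$ and $w^*$.

**Lemma 2.1.** *There is $\gamma>0$, depending only on $\Omega,\alpha,q$, such that*

$$\|\xi(0)\|_{q,\rm ul}\le C,\qquad \|\mathcal Kx\|_{L^q(Q_n)}\le C\sum_je^{-\gamma|n-j|}\|x\|_{L^2(Q_j)}\quad\text{for all }n. \tag{2.7}$$

*Proof.* Put $\vartheta=d/r$, so that $\vartheta<2/q<1$, and let $4\gamma=(1-\vartheta)\ln(1+\mu_1)$. The Gagliardo–Nirenberg inequality

$$\|\varphi\|_{L^q(\Omega)}\le C\|\varphi\|_{L^2(\Omega)}^{1-\vartheta}\|\nabla\varphi\|_{L^2(\Omega)}^{\vartheta},\qquad\varphi\in H^1_0(\Omega), \tag{2.8}$$

and the spectral theorem give

$$\|E(t,s)\|_{L^2(\Omega)\to L^q(\Omega)}\le k(t-s),\qquad k(\sigma)=C|\sigma|^{-\vartheta/2}e^{-4\gamma|\sigma|}. \tag{2.9}$$

The quantity $[k]:=\|e^{2\gamma|\cdot|}k\|_{L^q(\mathbb R)}$ is finite because $q\vartheta<2$. For any kernel $E$ with a majorant $k$, the inequalities of Minkowski and Hölder yield

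$$\begin{aligned}\|E(\cdot,s)\varphi_0\|_{L^q(Q_n)}&\le C[k]\,e^{-2\gamma|n-s|}\|\varphi_0\|_{L^2(\Omega)},\\ \Big\|\int_0^TE(\cdot,s)\varphi(s)\,ds\Big\|_{L^q(Q_n)}&\le C[k]\sum_je^{-2\gamma|n-j|}\|\varphi\|_{L^2(Q_j)},\\ \Big\|\int_0^TE(T,s)\varphi(s)\,ds\Big\|_{L^2(\Omega)}&\le C[k]\sum_je^{-2\gamma|T-j|}\|\varphi\|_{L^2(Q_j)}.\end{aligned} \tag{2.10}$$

The same bounds hold with the two arguments of $E$ exchanged. Insert them into (2.5), and use $\sum_ie^{-2\gamma|n-i|}e^{-2\gamma|i-j|}\le Ce^{-\gamma|n-j|}$ and $|n-T|+|T-j|\ge|n-j|$. □

## 3. The semismooth Newton method

In this section we formulate the iteration and prove that the linearization at the solution is stable uniformly in $T$. For measurable $\chi:Q\to[0,1]$ define

$$N_\chi(y,p)=\Big(\frac{\chi\,(y+cp/\kappa)-y}{c},\ \frac{\kappa}{c^2}(1-\chi)(y+cp/\kappa)\Big),\qquad G_\chi=\mathrm{id}-N_\chi\mathcal K. \tag{3.1}$$

**Algorithm 1** (semismooth Newton method).

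1. Choose $x^0=(u^0,\lambda^0)\in L^2(Q)^2$ and set $k=0$.
2. Compute the switching function $w^k$ of $x^k$. Let $\chi^k$ be the characteristic function of $I^k=\{a\le w^k\le b\}$.
3. Set $x^{k+1}=x^k-G_{\chi^k}^{-1}F(x^k)$, increase $k$, and return to step 2.

Written out, step 3 says that $x^{k+1}$ satisfies (2.3) and

$$y^{k+1}+cu^{k+1}=a\ \text{ on }\{w^k<a\},\qquad y^{k+1}+cu^{k+1}=b\ \text{ on }\{w^k>b\},\qquad\lambda^{k+1}=0\ \text{ on }I^k. \tag{3.2}$$

This is the primal-dual active set strategy. If $\lambda^0$ is determined from $u^0$ by (2.3), the controls $u^k$ are those of Algorithm 1 in [9]; compare (3.13) there.

Let $I^*=\{a\le w^*\le b\}$, let $\chi^*$ be its characteristic function, and put $G_*=G_{\chi^*}$. On the active set the dynamics is governed by $L+c^{-1}$, which need not be positive. This motivates the following condition.

**Assumption (S).** At least one of the following holds.

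- (S1) $T\le M$.
- (S2) $\mu_1+c^{-1}\ge1/M$ a.e. in $Q$.
- (S3) $c$ is constant, and $\operatorname{meas}\big(I^*\cap((s,s+M)\times\Omega)\big)\ge1/M$ whenever $(s,s+M)\subset(0,T)$.

Condition (S2) holds for every positive $c$ once $M\ge1/\mu_1$.

**Lemma 3.1.** *Assume* (S). *Every solution of $-p_t+Lp+c^{-1}p=e\in L^2(Q)$ with $p|_\Sigma=0$ and $p(T)\in L^2(\Omega)$ satisfies*

$$\|p\|\le C\big(\|\chi^*p\|+\|e\|+\|p(T)\|_{L^2(\Omega)}\big).$$

*Under* (S1) *or* (S2) *the term $\|\chi^*p\|$ can be omitted.*

*Proof.* Under (S1) this is Gronwall's inequality. Under (S2) it follows by testing with $p$.

Assume (S3). We claim that on every cylinder $Z=(s,s+M)\times\Omega\subset Q$,

$$\|p(s)\|_{L^2(\Omega)}\le\tfrac12\|p(s+M)\|_{L^2(\Omega)}+C\big(\|\chi^*p\|_{L^2(Z)}+\|e\|_{L^2(Z)}\big). \tag{3.3}$$

By superposition and translation it suffices to treat $e=0$ and $s=0$. If no uniform $C$ exists, there are constants $c_j$ with $|c_j|^{-1}\le M$, characteristic functions $\chi_j$ with $\int_Z\chi_j\ge1/M$, and corresponding solutions $p_j$ such that

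$$\|p_j(0)\|_{L^2(\Omega)}=1,\qquad\|p_j(M)\|_{L^2(\Omega)}\le2,\qquad\|\chi_jp_j\|_{L^2(Z)}\to0 .$$

Along a subsequence, $c_j^{-1}\to\ell$, $p_j(M)\rightharpoonup p_M$ in $L^2(\Omega)$, and $\chi_j\rightharpoonup\bar\chi\ge0$ weakly-$*$ in $L^\infty(Z)$. The heat semigroup is compact. Therefore $p_j(t)\to\bar p(t)=e^{-(M-t)(L+\ell)}p_M$ in $L^2(\Omega)$ for each $t<M$, and $p_j\to\bar p$ in $L^2(Z)$. It follows that $\int_Z\bar\chi\bar p^2=0$, while $\int_Z\bar\chi\ge1/M$.

Hence, for some $t<M$, the function $\bar p(t)$ vanishes on a set of positive measure. It is real analytic in the connected set $\Omega$, so $\bar p(t)=0$. Injectivity of the semigroup gives $p_M=0$, which contradicts $\|\bar p(0)\|_{L^2(\Omega)}=1$. This proves (3.3).

Apply (3.3) on consecutive intervals going backwards from $T$. This bounds the $\ell^2$-norm of the sequence $\|p(T-jM)\|_{L^2(\Omega)}$ by the right-hand side of the assertion. Gronwall's inequality on each interval, including the last incomplete one, finishes the proof. □

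The next proof passes from an $L^2$-bound to exponential decay by means of weights. This device goes back to [2] and is used for optimality systems in [3,4].

**Proposition 3.2.** *Assume* (S). *Then $G_*$ is invertible, and*

$$\|G_*^{-1}e\|_*\le C_1\|e\|_*,\qquad\|x^*\|_{\rm ul}+\|\xi^*\|_{q,\rm ul}\le C.$$

*Proof.* Let $G_*x=e=(e_1,e_2)$, $(y,p)=\mathcal Kx$ and $(\tilde u,\tilde\lambda)=x-e=N_{\chi^*}(y,p)$. From (3.1),

$$p=\kappa\tilde u+c\tilde\lambda,\qquad\tilde\lambda\,(y+c\tilde u)=0,\qquad\chi^*p=\kappa\chi^*\tilde u .$$

The first two identities give $(p,\tilde u)+(\tilde\lambda,y)=\kappa\|\tilde u\|^2$. The state and adjoint equations give

$$(p,u)+(\lambda,y)=-(\alpha_Qy,y)-\int_\Omega\alpha_\Omega y(T)^2\le0 .$$

Consequently,

$$\kappa\|\tilde u\|^2\le\|e\|\,(\|y\|+\|p\|). \tag{3.4}$$

Since $\mu_1>0$, we have $\|y\|+\|y(T)\|_{L^2(\Omega)}\le C(\|\tilde u\|+\|e\|)$. Moreover,

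$$-p_t+Lp+c^{-1}p=\kappa c^{-1}\tilde u-e_2-\alpha_Qy,\qquad p(T)=-\alpha_\Omega y(T).$$

Lemma 3.1 therefore yields $\|p\|\le C(\|\tilde u\|+\|e\|)$. With (3.4) we obtain $\|\tilde u\|\le C\|e\|$, and then $\|x\|\le C\|e\|$. As $\mathcal K$ is compact, $G_*$ is invertible.

Fix $j$ and $\gamma'\in(0,\gamma/2]$, and let $\Phi$ be multiplication by $e^{\gamma'|n-j|}$ on $Q_n$. It commutes with $N_{\chi^*}$. By (2.7) and Young's inequality for sequences, the operator norm on $L^2(Q)^2$ satisfies

$$\|\Phi G_*\Phi^{-1}-G_*\|\le C\sum_{i\in\mathbb Z}e^{-\gamma|i|}\big(e^{\gamma'|i|}-1\big)\le C\gamma' .$$

For a small $\gamma'$, independent of $T$ and $j$, a Neumann series gives $\|\Phi G_*^{-1}\Phi^{-1}\|\le C$. Thus $\|G_*^{-1}e\|_{L^2(Q_n)}\le Ce^{-\gamma'|n-j|}\|e\|$ if $e$ is supported in $Q_j$. Summation over $j$ gives the bound in $\|\cdot\|_{\rm ul}$.

Finally, $N(\xi^*)=N_{\chi^*}\xi^*+e_0$ with $|e_0|\le C(|a|+|b|+|u_d|)$. Hence $G_*x^*=N_{\chi^*}\xi(0)+e_0$, and the last assertion follows from Lemma 2.1. □

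Under (S1) or (S2), the same proof shows that $G_\chi$ is invertible for every characteristic function $\chi$.

## 4. Strict complementarity

Strict complementarity means that $w^*\ne a$ and $w^*\ne b$ a.e. In this section we introduce a uniform version of this property and derive it from the data. By a *modulus* we mean a nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$.

**Assumption (U).** For a modulus $\omega$, all $n$ and all $\varepsilon\in(0,1]$,

$$\operatorname{meas}\big(Q_n\cap\{\min(|w^*-a|,|w^*-b|)\le\varepsilon\}\big)\le\omega(\varepsilon).$$

For a single problem with fixed $T$, the existence of such an $\omega$ is equivalent to strict complementarity.

Let $\mathcal A=\partial_t+L$ and $\mathcal A^*=-\partial_t+L$, regarded as differential expressions without boundary conditions. For constant $c$ and $\alpha_Q$ and for $\phi\in\{a,b\}$ set

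$$g[\phi]=\Big(\mathcal A^*-\frac{c\alpha_Q}\kappa\Big)f+(\mathrm{id}+c\mathcal A)\Big(\mathcal A^*u_d+\frac{\alpha_Q}\kappa z_Q\Big)-\Big(\mathcal A^*\mathcal A+\frac{\alpha_Q}\kappa\Big)\phi . \tag{4.1}$$

**Assumption (D).** The coefficients $c$ and $\alpha_Q$ are constant. The functions $a,b,u_d,f,z_Q$ belong to $C^5(Q)$, with all derivatives of order $0,\dots,5$ bounded by $M$. For a modulus $\omega_g$, all $n$ and all $\sigma\in(0,1]$,

$$\operatorname{meas}\big(Q_n\cap\{\min(|g[a]|,|g[b]|)\le\sigma\}\big)\le\omega_g(\sigma).$$

This assumption involves neither the solution nor $y_\circ$, $z_\Omega$ and $\alpha_\Omega$.

**Theorem 4.1.** *Assume* (S) *and* (D). *Then* (U) *holds with*

$$\omega(\varepsilon)=C\varepsilon^{\beta_0}+\omega_g(\varepsilon^{\beta_0}),\qquad\beta_0=6^{-5}.$$

The proof quantifies an argument familiar from obstacle and bang-bang problems: the derivatives of a Sobolev function vanish a.e. on its level sets [11]. Here the switching function solves a fourth-order equation in which the projection is differentiated twice. To handle this term we use the theorem of Bourdaud and Meyer [1], which states that

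$$\|\varphi^+\|_{H^s(\mathbb R^N)}\le C_{s,N}\|\varphi\|_{H^s(\mathbb R^N)}\quad\text{for }0\le s<3/2. \tag{4.2}$$

*Proof.* We omit the stars.

*Step 1: An equation for the switching function.* Put

$$\psi=w-y,\qquad B=L+c^{-1},\qquad 2\nu=c^{-1}+c\alpha_Q/\kappa,\qquad f_2=c\,(\mathcal A^*u_d+\alpha_Qz_Q/\kappa).$$

From (1.1), (2.2) and $\lambda=\kappa c^{-2}(w-v)$ we get

$$(\partial_t+B)y=f+v/c,\qquad(-\partial_t+B)\psi=f_2+v/c-2\nu y . \tag{4.3}$$

Apply $-\partial_t+B$ to the first equation and $\partial_t+B$ to the second, and add. In the sense of distributions,

$$(B^2-\partial_t^2)w-\tfrac2c(B-\nu)v=(-\partial_t+B-2\nu)f+(\partial_t+B)f_2 .$$

The right-hand side consists of the first two terms of (4.1). Furthermore, $B^2-\partial_t^2-\frac2c(B-\nu)=\mathcal A^*\mathcal A+\alpha_Q/\kappa$. Fix $\phi\in\{a,b\}$ and set

$$W=w-\phi,\qquad V=v-\phi,\qquad U=BW-\tfrac2cV,\qquad g=g[\phi].$$

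Then

$$BU-W_{tt}+\tfrac{2\nu}cV=g,\qquad|V|=|P(w)-P(\phi)|\le|W| . \tag{4.4}$$

*Step 2: Scaling.* Let $0<R\le1$ and $Z_R=(t_0-R^2,t_0+R^2)\times\{|\mathbf x-\mathbf x_0|<R\}\subset Q_n$. Let $Z_{R/2}$ be the concentric cylinder with $R/2$ in place of $R$. We claim that

$$\int_{Z_{R/2}\cap\{|W|\le\varepsilon\}}|g|\le CR^{-4}\varepsilon^{6\beta_0}\int_{Z_R}(1+y^2+\psi^2). \tag{4.5}$$

Use the variables $((t-t_0)/R^2,(\mathbf x-\mathbf x_0)/R)$. Equations (4.3) and (4.4) keep their form, with $c^{-1},\nu,f,f_2,U$ multiplied by $R^2$ and $g$ multiplied by $R^4$. The new coefficients are bounded uniformly in $R$. So are the new $a,b$ in $C^5$, the new $f,f_2$ in $C^3$, and the new $g$ in $C^1$.

It therefore suffices to prove, for the rescaled system on $Z_1$, that

$$\|g\|_{L^1(\mathcal E)}\le C\Lambda\,\varepsilon^{6^{-4}}, \tag{4.6}$$

where $\mathcal E=Z_{1/2}\cap\{|W|\le\varepsilon\}$ and $\Lambda=1+\|y\|_{L^2(Z_1)}+\|\psi\|_{L^2(Z_1)}$. Indeed, $\Lambda\le C\int_{Z_1}(1+y^2+\psi^2)$.

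*Step 3: Interior regularity.* In this step, "$\varphi\in H^s$" means that $\varphi$ belongs to the isotropic space-time Sobolev space on each open set compactly contained in $Z_1$, with norm at most $C\Lambda$. The constant may depend on that set. The symbol $\nabla$ denotes the spatial gradient.

We use the standard interior estimate for the heat operator: if $s\ge0$, $\varphi\in H^s$ and $(\pm\partial_t+L)\varphi\in H^s$, then $\varphi_t,\nabla\varphi,\nabla^2\varphi\in H^s$. It follows by cutting off and taking the Fourier transform.

Since $v=P(w)$ is bounded, (4.3) and the case $s=0$ give $y,\psi\in H^1$. Hence

$$v=w+(a-w)^+-(w-b)^+\in H^1 .$$

The case $s=1$ now gives $y,\psi\in H^2$. By (4.2), applied after multiplication with a nonnegative cut-off, $v\in H^{4/3}$. The case $s=4/3$ then yields

$$W,\ W_t,\ \nabla W,\ \nabla^2W,\ V,\ U\in H^{4/3}.$$

In particular, $W_{tt},\nabla U\in H^{1/3}$, and (4.4) gives $\Delta U\in H^{1/3}$. For a cut-off $\zeta$ we thus have $\Delta(\zeta U)\in H^{1/3}$. The Fourier multipliers $\partial_i^2\Delta^{-1}$ are bounded, so $\partial_i^2U\in H^{1/3}$ for $1\le i\le d$.

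*Step 4: Differentiation on $\mathcal E$.* Apply Theorem A.1 to $\zeta\varphi$, where $\zeta\in C_c^\infty(Z_1)$ equals one on $Z_{1/2}$. If $\varphi,\partial\varphi\in H^{1/3}$ for a coordinate derivative $\partial$, we obtain

$$\|\varphi\|_{L^1(\mathcal E)}\le C\Lambda\epsilon\quad\Longrightarrow\quad\|\partial\varphi\|_{L^1(\mathcal E)}\le C\Lambda\epsilon^{1/6}.$$

We start from $\|W\|_{L^1(\mathcal E)}+\|V\|_{L^1(\mathcal E)}\le C\varepsilon$. Two applications bound the $L^1(\mathcal E)$-norms of $W_{tt}$ and $\partial_i^2W$, and hence of $U$, by $C\Lambda\varepsilon^{1/36}$. Two more applications, starting from $U$, bound the norm of $\partial_i^2U$ by $C\Lambda\varepsilon^{6^{-4}}$. Step 3 provides the required regularity each time. Now (4.4) gives (4.6), and (4.5) follows.

*Step 5: Covering.* Let $Q_n^R$ be the set of centres of cylinders $Z_R\subset Q_n$. Since $\Omega$ is Lipschitz, $\operatorname{meas}(Q_n\setminus Q_n^R)\le CR$. Cover $Q_n^R$ by cylinders $Z_{R/2}$ centred in $Q_n^R$ such that the corresponding cylinders $Z_R$ have bounded overlap. By (4.5) and Proposition 3.2,

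$$\int_{Q_n^R\cap\{|W|\le\varepsilon\}}|g|\le CR^{-4}\varepsilon^{6\beta_0}.$$

We use this for $\phi=a$ and $\phi=b$. By Chebyshev's inequality, the measure in (U) is at most

$$CR+\omega_g(\sigma)+C\sigma^{-1}R^{-4}\varepsilon^{6\beta_0}.$$

The choice $R=\sigma=\varepsilon^{\beta_0}$ proves the assertion. □

## 5. Horizon- and mesh-independence

We first show that the discrete solution operators converge in norm, uniformly in $T$. The convergence theorems then follow by perturbing $G_*$.

For $h>0$ let $\Omega$ be partitioned into finitely many cells of diameter at most $h$. Let $V_h\subset H_0^1(\Omega)$ be finite dimensional spaces with $\operatorname{dist}_{H^1}(\varphi,V_h)\to0$ as $h\to0$, for every $\varphi\in H_0^1(\Omega)$. Piecewise linear finite elements are the standard example.

Let $t_j=jh_t$ with $h_t=T/n_t\le1$. No relation between $h$ and $h_t$ is imposed. By $S_h^0$ we denote the functions that are constant on each space-time cell, and $\imath_h$ is the $L^2$-projection onto $S_h^0$.

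Let $L_h$ be the Galerkin approximation of $L$ on $V_h$, let $\Pi_h$ be the $L^2$-projection onto $V_h$, and put $R_h=(\mathrm{id}+h_tL_h)^{-1}\Pi_h$. The implicit Euler scheme is

$$y_0=y_\circ,\qquad y_j=R_h\Big(y_{j-1}+\int_{t_{j-1}}^{t_j}(f+u)\,dt\Big),\qquad y_h=y_j\ \text{ on }(t_{j-1},t_j].$$

Choose $a_h,b_h,c_h,u_{d,h}\in S_h^0$ with $a_h<b_h$ and $|c_h|,|c_h|^{-1}\le M$. With $u_d$ replaced by $u_{d,h}$ in $J$, the discrete problem is

$$\min\ J(y_h,u_h)\quad\text{over }u_h\in S_h^0\quad\text{s.t.}\quad a_h\le\imath_hy_h+c_hu_h\le b_h. \tag{P$_h$}$$

Let $j(t)=\max(1,\lceil t/h_t\rceil)$. Set $E_h(t,s)=R_h^{\,j(t)-j(s)+1}$ if $j(t)\ge j(s)$, and $E_h(t,s)=0$ otherwise. Since $R_h$ is self-adjoint, $y_h$ and the exact discrete adjoint state $p_h$ are given by (2.5) with $E_h$ in place of $E$. We write

$$\xi_h(x)=(\imath_hy_h,\imath_hp_h)=\xi_h(0)+\mathcal K_hx .$$

Using $\xi_h$ and the discrete data, define $w_h(x)$, $F_h$, $N_{h,\chi}$ and $G_{h,\chi}$ as in (2.4), (2.6) and (3.1). Every zero of $F_h$ lies in $(S_h^0)^2$ and is a KKT pair of the strictly convex problem (P$_h$). The discrete method is Algorithm 1 applied to $F_h$, and its iterates are denoted by $x_h^k$.

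**Lemma 5.1.** *There is a number $\eta_0(h,h_t)$, independent of $T$ and tending to zero as $(h,h_t)\to0$, such that*

$$\|\xi_h(0)-\xi(0)\|_{q,\rm ul}\le C\eta_0,\qquad\|(\mathcal K_h-\mathcal K)x\|_{L^q(Q_n)}\le C\eta_0\sum_je^{-\gamma|n-j|}\|x\|_{L^2(Q_j)} .$$

*Proof.* If $m=j(t)-j(s)+1\ge1$, then $|t-s|\le mh_t\le t-s+2h_t$. The spectrum of $L_h$ lies in $[\mu_1,\infty)$. Hence, on $L^2(\Omega)$,

$$\|R_h^m\|\le(1+\mu_1)^{-mh_t},\qquad\|L_h^{1/2}R_h^m\|\le\sup_{\mu>0}\frac{\mu^{1/2}}{1+mh_t\mu}\le(mh_t)^{-1/2}.$$

By (2.8), $E_h$ satisfies (2.9) after enlarging the constant. So does $\imath_hE_h$, because $\imath_h$ acts here as the spatial cell average, which is a contraction on $L^q(\Omega)$.

Let $k_h(\sigma)$ be the supremum of the $L^2(\Omega)\to L^q(\Omega)$ norms of $(E_h-E)(t,s)$ and $(\imath_hE_h-E)(t,s)$ over all $t,s\ge0$ with $|t-s|\ge|\sigma|$. Then $k_h\le2k$. We show that $k_h(\sigma_0)\to0$ for each $\sigma_0>0$. For $t-s\le-\sigma_0$ both kernels vanish once $h_t<\sigma_0$, so let $\sigma=t-s\ge\sigma_0$.

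Céa's lemma and the compactness of $L^{-1}:L^2(\Omega)\to H_0^1(\Omega)$ give $L_h^{-1}\Pi_h\to L^{-1}$ in operator norm. The functions $z\mapsto e^{-\sigma/z}$, $\sigma\ge\sigma_0$, form a relatively compact subset of $C([0,1/\mu_1])$. By the continuous functional calculus, $e^{-\sigma L_h}\Pi_h\to e^{-\sigma L}$ in norm, uniformly for $\sigma\ge\sigma_0$. In addition,

$$\sup_{\mu\ge0}\big|(1+h_t\mu)^{-m}-e^{-\sigma\mu}\big|\le Ch_t/\sigma_0 .$$

Thus $R_h^m-e^{-\sigma L}\to0$ in norm on $L^2(\Omega)$, uniformly for $\sigma\ge\sigma_0$.

Both operators map the unit ball of $L^2(\Omega)$ into a fixed bounded subset of $H^1_0(\Omega)$. By (2.8), the convergence therefore also holds with values in $L^q(\Omega)$. That subset is relatively compact in $L^q(\Omega)$, so $\imath_h\to\mathrm{id}$ uniformly on it. This proves $k_h(\sigma_0)\to0$.

By dominated convergence, $\eta_0:=[k_h]\to0$. Since $k_h$ is nonincreasing in $|\sigma|$ and $T\ge1$, we also have $k_h(T)\le\eta_0$. Now replace the kernels in (2.5) one at a time and apply (2.10). □

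The discretization enters the following results only through

$$\eta=\eta_0(h,h_t)+\|a_h-a\|_{\rm ul}+\|b_h-b\|_{\rm ul}+\|u_{d,h}-u_d\|_{\rm ul}+\|c_h-c\|_{r,\rm ul}. \tag{5.1}$$

*All statements below include the continuous method: drop the index $h$ and set $\eta=0$.*

**Theorem 5.2.** *Assume* (S) *and* (U), *and put $\Theta(\rho)=\big(\rho+\omega(\sqrt\rho)\big)^{1/r}$. There are a constant $C_0$ and a number $\delta_0>0$, the latter depending only on $\Omega,\alpha,\kappa,q,M$ and $\omega$, with the following properties.*

*If $\eta\le\delta_0$, then* (P$_h$) *has a unique solution $u_h^*$, with a multiplier $\lambda_h^*$ such that $x_h^*=(u_h^*,\lambda_h^*)$ satisfies $\|x_h^*-x^*\|_{\rm ul}\le C_0\eta$. If also $\|x_h^0-x_h^*\|_{\rm ul}\le\delta_0$, then the iterates are well defined and, for all $k\ge0$,*

$$\|x_h^{k+1}-x_h^*\|_*\le\theta_k\|x_h^k-x_h^*\|_*,\qquad\theta_k:=C_0\,\Theta\big(\|x_h^k-x_h^*\|_{\rm ul}+\eta\big)\le\tfrac12 . \tag{5.2}$$

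*Proof. Step 1: Consistency.* Lemma 5.1 and Proposition 3.2 give $\|\xi_h(x^*)-\xi^*\|_{\rm ul}\le C\eta$. Both $|F_h(x^*)|$ and $|w_h(x^*)-w^*|$ are bounded pointwise by a constant times

$$|\xi_h(x^*)-\xi^*|+|a_h-a|+|b_h-b|+|u_{d,h}-u_d|+|c_h-c|\big(|\xi^*|+|a|+|b|+|u_d|\big).$$

Hölder's inequality on each $Q_n$ and the boundedness of $\mathcal K_h$ yield

$$\|F_h(x^*)\|_{\rm ul}\le C_2\eta,\qquad\|w_h(x)-w^*\|_{\rm ul}\le C(\|x-x^*\|_{\rm ul}+\eta). \tag{5.3}$$

Put $K=1+2C_1C_2$.

*Step 2: Perturbation of $G_*$.* Let $0<\rho\le1$, $\eta\le\rho$ and $\|x-x^*\|_{\rm ul}\le K\rho$. Define

$$\mathcal Z(x)=\big\{\min(|w^*-a|,|w^*-b|)\le\sqrt\rho\big\}\cup\big\{|w_h(x)-w^*|+|a_h-a|+|b_h-b|>\sqrt\rho\big\}.$$

By (U), (5.3) and Chebyshev's inequality, $\operatorname{meas}(\mathcal Z(x)\cap Q_n)\le\omega(\sqrt\rho)+C\rho$. Outside $\mathcal Z(x)$, the functions $w_h(x)-a_h$ and $w_h(x)-b_h$ have the same strict signs as $w^*-a$ and $w^*-b$.

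Let $x'$ be a second point of the same ball. We consider two functions $\chi:Q\to[0,1]$.

- The first is the characteristic function of $\{a_h\le w_h(x)\le b_h\}$.
- The second is the difference quotient of the projection onto $[a_h,b_h]$ between $w_h(x)$ and $w_h(x')$. It is set equal to $\chi^*$ where these two values coincide. For this choice, $F_h(x)-F_h(x')=G_{h,\chi}(x-x')$.

In both cases $\chi=\chi^*$ outside $\mathcal Z(x)\cup\mathcal Z(x')$. We have

$$G_*-G_{h,\chi}=(N_{h,\chi}-N_{\chi^*})\mathcal K+N_{h,\chi}(\mathcal K_h-\mathcal K),$$

and the entries of the matrix $N_{h,\chi}-N_{\chi^*}$ are bounded by $C(|\chi-\chi^*|+|c_h-c|)$. Apply Hölder's inequality on each $Q_n$, then Lemmas 2.1 and 5.1, and use $\eta\le\rho\le\Theta(\rho)$. This gives

$$\|(G_{h,\chi}-G_*)e\|_*\le C_3\Theta(\rho)\|e\|_* . \tag{5.4}$$

Set $C_0=\max(K,4C_1C_3)$, and choose $\delta_0\le1/2$ with $C_0\Theta(2\delta_0)\le1/2$. For $\rho\le2\delta_0$ we then have $C_1C_3\Theta(\rho)\le1/8$. Hence $G_{h,\chi}$ is invertible, and its inverse is bounded by $2C_1$ in both norms.

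*Step 3: The discrete solution.* If $\eta=0$, take $x_h^*=x^*$. Otherwise apply (5.4) with $\rho=\eta$. It shows that $x\mapsto x-G_*^{-1}F_h(x)$ has Lipschitz constant at most $1/8$ on the ball $\|x-x^*\|_{\rm ul}\le2C_1C_2\eta$. By (5.3), this map sends the ball into itself. Its fixed point $x_h^*$ is a zero of $F_h$, so $u_h^*$ is the unique solution of (P$_h$).

*Step 4: The iteration.* Suppose that $\|x_h^k-x_h^*\|_{\rm ul}\le\delta_0$ and let $\rho=\|x_h^k-x_h^*\|_{\rm ul}+\eta$. The case $\rho=0$ is trivial. Both $x_h^k$ and $x_h^*$ lie within distance $K\rho$ of $x^*$. Let $\tilde\chi$ be the difference quotient belonging to this pair. Then

$$x_h^{k+1}-x_h^*=G_{h,\chi^k}^{-1}\big(G_{h,\chi^k}-G_{h,\tilde\chi}\big)(x_h^k-x_h^*).$$

By (5.4), the operator on the right has norm at most $4C_1C_3\Theta(\rho)\le\theta_k\le1/2$. Induction completes the proof. □

The next corollary has the form of [9], Theorem 4.5.

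**Corollary 5.3.** *Assume* (U), *and* (S1) *or* (S2). *Let $\lambda_h^0$ be determined from $u_h^0$ by the discrete version of* (2.3). *For every $\theta\in(0,1)$ there is $\delta^*>0$, depending only on $\theta,\Omega,\alpha,\kappa,q,M$ and $\omega$, such that $\eta\le\delta^*$ and $\|u_h^0-u_h^*\|_{\rm ul}\le\delta^*$ imply*

$$\|u_h^{k+1}-u_h^*\|_*\le\theta\,\|u_h^k-u_h^*\|_*\quad\text{for all }k\ge0 .$$

*Under* (U) *and* (S3), *the same holds with $x$ in place of $u$ in hypothesis and conclusion.*

*Proof.* The statement for $x$ follows from (5.2).

Assume (S1) or (S2), and let $\mathcal S^*\varphi=\int_0^TE(s,\cdot)\varphi(s)\,ds$. The equation $(\mathrm{id}+c^{-1}\mathcal S^*)\varphi=e$ has the unique solution $\varphi=e-c^{-1}\pi$, where

$$-\pi_t+L\pi+c^{-1}\pi=e,\qquad\pi|_\Sigma=0,\qquad\pi(T)=0 .$$

By Lemma 3.1 and the weight argument in Proposition 3.2, $(\mathrm{id}+c^{-1}\mathcal S^*)^{-1}$ is bounded by $C$ in both norms. The discrete counterpart of $\mathrm{id}+c^{-1}\mathcal S^*$ differs from it by at most $C\eta$, so it has the same property for small $\eta$.

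All iterates and $x_h^*$ satisfy the discrete equation (2.3). Subtracting these equations and solving for the multiplier gives $\|\lambda_h^k-\lambda_h^*\|_*\le C\|u_h^k-u_h^*\|_*$. The assertion now follows from (5.2) for small $\delta^*$. □

For fixed $T$, (S1) holds for large $M$ and (U) is ordinary strict complementarity. With exact data, as in [9], we have $\eta=\eta_0\to0$. Thus the corollary contains the conclusion of [9], Theorem 4.5, for the present scheme.

We can now state the main result, in which no complementarity property is assumed. Recall that (S) is automatic for $c>0$.

**Theorem 5.4.** *Assume* (S) *and* (D), *and let the discrete data be cell averages.*

(i) *For every $\theta\in(0,1)$ there are $\delta^*,h^*>0$ such that $h,h_t\le h^*$ and $\|x_h^0-x_h^*\|_{\rm ul}\le\delta^*$ imply*

$$\|x_h^{k+1}-x_h^*\|_*\le\theta\,\|x_h^k-x_h^*\|_*\quad\text{for all }k\ge0 .$$

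*The numbers $\delta^*$ and $h^*$ depend only on $\theta,\Omega,\alpha,\kappa,q,M,\omega_g$ and the family of spatial discretizations. In particular, they do not depend on $T$. Under* (S1) *or* (S2), *with the initialization of Corollary 5.3, $x$ can be replaced by $u$.*

(ii) *Suppose that $\omega_g(\sigma)=M\sigma^{\varsigma}$ with $0<\varsigma\le1$, and let $\beta=\varsigma\beta_0/(2r)$. Then, under the conditions in* (i),

$$\|x_h^{k+1}-x_h^*\|_*\le C\big(\|x_h^k-x_h^*\|_{\rm ul}+\eta\big)^{\beta}\|x_h^k-x_h^*\|_* . \tag{5.5}$$

*In particular, the continuous method has q-order $1+\beta$, uniformly in $T$.*

*Proof.* By (D), $\eta\le\eta_0(h,h_t)+C(h+h_t)$, which tends to zero uniformly in $T$. Theorem 4.1 gives (U) with a modulus that is independent of $T$. Hence (i) follows from Theorem 5.2 and Corollary 5.3. In case (ii) we have $\omega(\varepsilon)\le C\varepsilon^{\varsigma\beta_0}$ and thus $\Theta(\rho)\le C\rho^\beta$. So (5.2) gives (5.5). □

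**Remark 5.5.** In case (ii) put $e_k=\|x_h^k-x_h^*\|_{\rm ul}$. After decreasing $\delta^*$ and $h^*$, (5.5) gives $e_{k+1}\le\max(e_k,\eta)^{\beta/2}e_k$. Hence $e_k\le\eta$ after $O(\log\log(1/\eta))$ steps, uniformly in $T$. Every further step gains a factor $\eta^{\beta/2}$.

A starting value can be computed on a coarse mesh whose resolution does not depend on $T$. Indeed, suppose that the quantity (5.1) of that mesh satisfies $\eta_c\le\min(\delta_0,\delta^*/(2C_0))$. By Theorem 5.2, the coarse solution lies within $\delta^*$ of $x_h^*$ for every mesh with $\eta\le\eta_c$.

## 6. Examples

In this section we verify (D) for several classes of data. We also show that the uniformity in (U) and (D) cannot be omitted.

### 6.1. Data satisfying Assumption (D)

Let $c$ and $\alpha_Q>0$ be constant. The number $M$ is enlarged where necessary.

*Constant data.* If $a,b,u_d,f,z_Q$ are constant, then $g[\phi]=\frac{\alpha_Q}{\kappa}(z_Q-cf-\phi)$. Thus (D) holds with $\varsigma=1$, uniformly in $T$, provided that $z_Q-cf\notin\{a,b\}$.

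*Stationary or time-periodic data.* Let the data have bounded derivatives up to order five. Then (D) holds uniformly in $T$ as soon as $g[a]\ne0$ and $g[b]\ne0$ a.e. Adding a constant $s$ to $z_Q$ adds $\alpha_Qs/\kappa$ to both functions. Hence (D) holds for all but countably many $s$. It holds with $\varsigma=1$ for almost every $s$, since the distribution functions of $g[a]$ and $g[b]$ over one period are differentiable almost everywhere.

*Analytic data.* Let $T$ be fixed and let the data be real analytic near $\overline Q$. If neither $g[a]$ nor $g[b]$ vanishes identically in $Q$, the Weierstrass preparation theorem yields (D) with a power-type modulus.

This covers Example 5.1.1 of [9]. There the data are entire, and for fixed $(t,x_1)$ the function $g[\phi]$ is an exponential polynomial in $x_2$. The frequency $7\pi x_1$ occurs only in the term $(\mathrm{id}+c\mathcal A)z_Q$, where

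$$z_Q=10(1-x_1)(1-x_2)\sin(7\pi x_1x_2)\cos(2\pi x_1)\cos(2\pi tx_1).$$

Its coefficient has a cubic term in $x_2$, which comes only from $\partial_{x_1}^2$ and is nonzero for almost all $(t,x_1)$. So the solution of that example is strictly complementary, and (5.5) applies.

### 6.2. Strict complementarity without horizon-independence

Let $c>0$ be constant, and take

$$\alpha_Q=2\kappa,\quad\alpha_\Omega=0,\quad f=u_d=z_Q=0,\quad y_\circ=z_\Omega=0,\quad a=-1,\quad b=e^{-t}.$$

Then $x^*=0$ and $w^*=0$, so strict complementarity holds for every $T$. Conditions (2.1) and (S2) hold uniformly in $T$. Moreover, $g[a]=2$ and $g[b]=-e^{-t}$. Hence (U) and (D) hold for each $T$, but not with moduli independent of $T$.

Fix $0\ne\hat y\in C_c^\infty((-1,0)\times\Omega)$ and put $\hat u=\mathcal A\hat y$. Consider the control $\hat u(\cdot-T)$, with the multiplier given by (2.3). On $(T-1,T)\times\Omega$ its switching function has the form $\hat w(\cdot-T)$, where $\hat w$ does not depend on $T$.

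We have $\hat w\ne0$. Otherwise $\psi=-y$ in (4.3), which holds for every pair satisfying (2.3). This would give $(B-\nu)\hat y=0$, which is impossible for a nonzero function with compact support. Hence there is $s\in\mathbb R$ such that $s\hat w>3$ on a set of measure $m_0>0$.

Start the continuous method at $u^0=se^{-T}\hat u(\cdot-T)$. On the translate of that set we have $w^0>3e^{-T}>b$. By (3.2), $y^1+cu^1=b\ge e^{-T}$ there. Since $\|y^1+cu^1\|\le C\|u^1\|$, we obtain

$$\|u^0-u^*\|=|s|\,\|\hat u\|_{L^2((-1,0)\times\Omega)}\,e^{-T},\qquad\|u^1-u^*\|\ge C^{-1}m_0^{1/2}e^{-T}=\theta_0\|u^0-u^*\|,$$

with $\theta_0>0$ independent of $T$. For $\theta<\theta_0$, the radius $\delta^*$ in [9], Theorem 4.5, is therefore at most a constant times $e^{-T}$.

## A. Interpolation result

The following inequality bounds a derivative on an arbitrary measurable set in terms of the function on the same set.

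**Theorem A.1.** *Let $\varphi\in L^2(\mathbb R^N)$ vanish outside a compact set of measure at most $m$. Let $\partial$ be a coordinate derivative with $\partial\varphi\in H^{1/3}(\mathbb R^N)$. Then, for every measurable set $\mathcal E$,*

$$\|\partial\varphi\|_{L^1(\mathcal E)}\le C_m\|\partial\varphi\|_{H^{1/3}(\mathbb R^N)}^{5/6}\|\varphi\|_{L^1(\mathcal E)}^{1/6}.$$

*Proof.* Put $\Lambda=\|\partial\varphi\|_{H^{1/3}}$, which we may assume positive, and $\epsilon=\|\varphi\|_{L^1(\mathcal E)}$. For $\delta>0$ let $\varphi_\delta=\max(-\delta,\min(\delta,\varphi))$. Then $\partial\varphi_\delta=\chi_{\{|\varphi|\le\delta\}}\partial\varphi$ a.e., and $\|\varphi_\delta\|_{L^2}\le m^{1/2}\delta$.

Let $\tau$ be the Fourier variable belonging to $\partial$. By Plancherel's theorem and Hölder's inequality,

$$\|\partial\varphi_\delta\|_{L^2}^2=\int\partial\varphi_\delta\,\partial\varphi\le\big\||\tau|^{2/3}\widehat{\varphi_\delta}\big\|_{L^2}\big\||\tau|^{1/3}\widehat{\partial\varphi}\big\|_{L^2}\le\|\varphi_\delta\|_{L^2}^{1/3}\|\partial\varphi_\delta\|_{L^2}^{2/3}\Lambda .$$

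Thus $\|\partial\varphi_\delta\|_{L^2}\le m^{1/8}\delta^{1/4}\Lambda^{3/4}$.

The set $\mathcal E\cap\{|\varphi|>\delta\}$ has measure at most $\epsilon/\delta$. Splitting $\mathcal E$ accordingly and using the Cauchy–Schwarz inequality on both parts, we find

$$\|\partial\varphi\|_{L^1(\mathcal E)}\le m^{5/8}\delta^{1/4}\Lambda^{3/4}+\Lambda(\epsilon/\delta)^{1/2}.$$

Take $\delta=\Lambda^{1/3}\epsilon^{2/3}$ if $\epsilon>0$, and let $\delta\to0$ otherwise. □

## References

[1] G. Bourdaud and Y. Meyer, Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* **97** (1991) 351–360.

[2] J.M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34** (1973) 251–270.

[3] L. Grüne, M. Schaller and A. Schiela, Sensitivity analysis of optimal control for a class of parabolic PDEs motivated by model predictive control. *SIAM J. Control Optim.* **57** (2019) 2753–2774.

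[4] L. Grüne, M. Schaller and A. Schiela, Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs. *ESAIM: COCV* **27** (2021) 56.

[5] M. Hintermüller, Mesh-independence and fast local convergence of a primal-dual active-set method for mixed control-state constrained elliptic control problems. *ANZIAM J.* **49** (2007) 1–38.

[6] M. Hintermüller and M. Ulbrich, A mesh-independence result for semismooth Newton methods. *Math. Program. Ser. B* **101** (2004) 151–184.

[7] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* **13** (2003) 865–888.

[8] M. Hintermüller, F. Tröltzsch and I. Yousept, Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems. *Numer. Math.* **108** (2008) 571–603.

[9] M. Hintermüller, I. Kopacka and S. Volkwein, Mesh-independence and preconditioning for solving parabolic control problems with mixed control-state constraints. *ESAIM: COCV* **15** (2009) 626–652.

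[10] M. Hinze and M. Vierling, Variational discretization and semi-smooth Newton methods; implementation, convergence and globalization in PDE constrained optimization with control constraints. arXiv:0912.0488 (2009).

[11] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*. Academic Press, New York (1980).

[12] L.-D. Lu and T. Vanzan, Weak scalability of time parallel Schwarz methods for parabolic optimal control problems. arXiv:2603.07768 (2026).

[13] S. Na and M. Anitescu, Exponential decay in the sensitivity analysis of nonlinear dynamic programming. *SIAM J. Optim.* **30** (2020) 1527–1554.

[14] I.P.A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026).

[15] M. Ulbrich, *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*. SIAM, Philadelphia (2011).

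[16] D. Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612 (2025).
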